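\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sL}{\mathscr{L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Exponential Convergence of Replica Exchange\\ Langevin Diffusion via Line Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a smooth and dissipative objective function, the replica exchange Langevin diffusion satisfies a Poincar\'e inequality. It therefore converges exponentially fast in $\chi^2$-divergence, at a rate that swapping can only improve. The standard proof of this theorem of Chen, Chen, Dong, Peng and Wang glues a Lyapunov estimate at infinity to a Poincar\'e inequality on a ball. We give a proof that needs neither. We join a sample of the invariant distribution to an independent Gaussian point by a line segment. One pointwise inequality between densities and one volume-preserving linear substitution then yield the theorem, with an explicit constant.
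\end{abstract}

\section{Introduction}

We study the convergence of diffusion processes that search for the global minima of a nonconvex function. A Langevin diffusion at a low temperature eventually concentrates near these minima, but it is slow to leave a local minimum. Replica exchange runs a second diffusion at a higher temperature and lets the two particles trade places from time to time.

\citet[\S3.2]{chen2020} analyze this process when the objective function is smooth and dissipative. They show that swapping adds a nonnegative term to the Dirichlet form and that a Poincar\'e inequality holds, so that the $\chi^2$-divergence to the invariant distribution decays exponentially. The formula for the Dirichlet form is a short calculation. The substance of the theorem is the Poincar\'e inequality.

The usual proof of that inequality has four parts. A Lyapunov function and an integration by parts control a test function outside a large ball. The Poincar\'e inequality for the Lebesgue measure controls it inside the ball. A comparison of densities transfers the latter inequality to the invariant distribution. Finally, the two estimates are glued together. The second part, which is normally quoted, is itself proved by integrating the gradient along line segments. In this paper we show that this last argument can be run once on the whole space, which makes the division into a ball and its complement unnecessary.

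\vskip4pt
{\noindent\bf Related Work:}
The four-part proof is due to \citet{bakry2008} and is applied to dissipative functions by \citet{raginsky2017}. It also underlies the bounds of \citet{dong2020} for replica exchange and the recent bounds of \citet{naldi2026} for a single temperature. The $U$-bounds of \citet{hebisch2010} shorten its first part by integrating by parts against a radial vector field, and keep the other three. Other routes, such as couplings and perturbation of a known inequality, are surveyed by \citet{power2026}.

Our proof borrows from a different line of work. Bounding a variance by the load that a family of paths puts on each point is the method of canonical paths \citep{jerrum1989,holley1989,diaconis1991}. \citet{menz2014} use a version based on transport to compare the means of a function under two Gaussian measures. Averaging over one endpoint of a segment is the device behind Sobolev's integral representation on star-shaped domains. The closest model for our argument is the proof of Gaussian concentration by Maurey and Pisier \citep[Theorem 2.2]{pisier1986}, which \citet{bobkov2023} extend beyond Gaussian measures. It interpolates between two independent samples by a rotation that preserves their joint density. We replace the rotation by a linear map that preserves volume, and the invariance of the density by an inequality.

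\vskip4pt
{\noindent\bf Main Contribution:}
(i) We prove the convergence theorem of \citet{chen2020} under its original assumptions. Our proof of the Poincar\'e inequality uses no Lyapunov function, no integration by parts, and no previously known Poincar\'e inequality, local or Gaussian. (ii) The same argument gives a closed-form bound on the Poincar\'e constant. The large deviation principle and the discretization bound in their paper are separate results, which we do not treat.

\section{Basic Idea}\label{sec:idea}

Fix an objective function $U:\RR^d\to\RR$, temperatures $0<\tau_1<\tau_2$, and a swapping intensity $a\ge0$. Let $\sigma(x_1,x_2)=(x_2,x_1)$ denote the swap, and set
\[
\mu(x_1,x_2)=\exp\bigl(-U(x_1)/\tau_1-U(x_2)/\tau_2\bigr),\qquad s=1\wedge\frac{\mu\circ\sigma}{\mu}.
\]
The replica exchange Langevin diffusion $Z_t=(Z^{(1)}_t,Z^{(2)}_t)$ jumps from $Z_t$ to $\sigma(Z_t)$ at rate $a\cdot s(Z_t)$. Between jumps it follows
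\begin{equation}\label{eq:sde}
\mathrm{d} Z^{(i)}_t=-\nabla U\bigl(Z^{(i)}_t\bigr)\ud t+\sqrt{2\tau_i}\ud W^{(i)}_t,\qquad i=1,2,
\end{equation}
with independent Brownian motions. We write $\pi$ for the probability measure on $\RR^{2d}$ with density proportional to $\mu$.

After a rescaling that absorbs the temperatures, the task is to bound $\Var_p(f)$ by $\int\|\nabla f\|^2p$ for a single density $p\propto e^{-H}$, where $H$ is smooth and dissipative. We draw $x$ from $p$ and $y$ from a narrow Gaussian density $q$, and write $f(y)-f(x)$ as an integral along the segment from $x$ to $y$. For $\lambda\in[0,1]$, let
\begin{equation}\label{eq:zw}
z=(1-\lambda)x+\lambda y,\qquad w=\lambda x-(1+\lambda)y.
\end{equation}
Here $z$ runs through the segment and $w$ is an auxiliary coordinate. Since $-(1-\lambda)(1+\lambda)-\lambda^2=-1$, the map $(x,y)\mapsto(z,w)$ preserves the Lebesgue measure.

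Because $H$ is dissipative, moving from $x$ to $z$ multiplies the density by at least $e^{c\lambda\|x-y\|^2}$ for some $c>0$, up to a loss that depends only on $y$ and is absorbed by $q$. This gain pays for the squared length of the segment and leaves enough decay to integrate over $w$. More precisely, we show that
\begin{equation}\label{eq:key}
\lambda\|x-y\|^2\cdot p(x)q(y)\le M\cdot p(z)\varphi(w)
\end{equation}
for a constant $M$ and a Gaussian density $\varphi$. Hence the derivative of $f(z)$ with respect to $\lambda$ has root mean square at most $(M/\lambda\cdot\int\|\nabla f\|^2p)^{1/2}$. The Poincar\'e inequality follows because $\lambda^{-1/2}$ is integrable on $[0,1]$.

\section{Theoretical Analysis}\label{sec:theory}

This section states the results. Two standard facts about semigroups are recalled in \S\ref{sec:back}, and all proofs are given in \S\ref{sec:proofs}. We work under the hypotheses of \citet{chen2020}.

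\begin{assumption}[Smoothness and Dissipativity]\label{ass}
For some $L,\alpha,\beta>0$ and all $x,y\in\RR^d$,
\[
\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|,\qquad \la x,\nabla U(x)\ra\ge\alpha\|x\|^2-\beta.
\]
We call such a function $L$-smooth and $(\alpha,\beta)$-dissipative.
\end{assumption}

The first condition is misprinted in their paper with $\|x-y\|^2$, which would force $\nabla U$ to be constant. We use the Lipschitz condition that their text describes. No convexity and no second derivatives are assumed.

\subsection{Invariance and Reversibility}

For a weakly differentiable function $f$ on $\RR^{2d}$, define
\begin{equation}\label{eq:form}
\sE^a(f)=\underbrace{\int\bigl(\tau_1\|\nabla_{x_1}f\|^2+\tau_2\|\nabla_{x_2}f\|^2\bigr)\ud\pi}_{\displaystyle\sE^0(f)}
+\underbrace{\frac a2\int s\cdot(f\circ\sigma-f)^2\ud\pi}_{\displaystyle\text{gain from swapping}},
\end{equation}
and let $\sE^a(f)=\infty$ for all other $f$. The next lemma is standard, and we prove it in \S\ref{sec:pf-rev} to keep the paper self-contained.

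\begin{lemma}\label{lem:rev}
Under Assumption \ref{ass}, for every $a\ge0$ the process $\{Z_t\}_{t\ge0}$ is reversible with invariant distribution $\pi$, and its Dirichlet form on $L^2(\pi)$ is $\sE^a$.
\end{lemma}

\subsection{Convergence in $\chi^2$-Divergence}

Let $\mu_t$ denote the law of $Z_t$. For a probability measure $\nu$, set $\chi^2(\nu\,\|\,\pi)=\Var_\pi(\mathrm{d}\nu/\mathrm{d}\pi)$ if $\nu\ll\pi$, and $\chi^2(\nu\,\|\,\pi)=\infty$ otherwise. The Poincar\'e constant $\kappa_a$ is the smallest constant for which
\begin{equation}\label{eq:poincare}
\chi^2(\nu\,\|\,\pi)\le\kappa_a\cdot\sE^a(\mathrm{d}\nu/\mathrm{d}\pi)\qquad\text{for all }\nu\ll\pi.
\end{equation}
The following is the theorem of \citet{chen2020}, with an explicit constant added.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the constant $\kappa_a$ is finite and nonincreasing in $a$, with
\begin{equation}\label{eq:kappa}
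\kappa_a\le\kappa_0\le\frac{32}{\alpha}\cdot\Bigl(\frac{27L^2}{\alpha^2}\Bigr)^{d}\cdot\exp\biggl(\frac{8\beta L}{\alpha}\Bigl(\frac1{\tau_1}+\frac1{\tau_2}\Bigr)\biggr).
\end{equation}
Moreover, for every initial distribution $\mu_0$ and all $t\ge0$,
\begin{equation}\label{eq:decay}
\chi^2(\mu_t\,\|\,\pi)\le e^{-2t/\kappa_a}\cdot\chi^2(\mu_0\,\|\,\pi).
\end{equation}
\end{theorem}

We deduce the theorem from \eqref{eq:key} in \S\ref{sec:pf-main} and prove \eqref{eq:key} in \S\ref{sec:pf-key}. The bound \eqref{eq:kappa} depends on nothing outside these two subsections. Lemma \ref{lem:rev} serves only to identify $\sE^a$ with the process and to pass from \eqref{eq:poincare} to \eqref{eq:decay}.

\appendix

\section{Background}\label{sec:back}

A Markov process is reversible with respect to $\pi$ if its transition semigroup $\{P_t\}_{t\ge0}$ is self-adjoint on $L^2(\pi)$. In that case $\pi$ is invariant. If $\sL$ is the generator, the Dirichlet form $\sE$ is the closure of $f\mapsto-\la f,\sL f\ra_\pi$. By the spectral theorem, for $h\in L^2(\pi)$ the function $t\mapsto\|P_th\|_\pi^2$ is continuous on $[0,\infty)$ and
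\begin{equation}\label{eq:energy}
\frac{\mathrm{d}}{\mathrm{d}t}\|P_th\|_\pi^2=-2\sE(P_th)\qquad\text{for }t>0.
\end{equation}
We use the following two facts to identify the semigroup of $\{Z_t\}_{t\ge0}$. Neither carries any information about a rate of convergence.

\begin{fact}[Langevin Semigroup]\label{fact:langevin}
Suppose that $\nabla U$ is Lipschitz and $\mu$ is integrable. Then the diffusion \eqref{eq:sde} without jumps has a strongly continuous self-adjoint semigroup $\{P^0_t\}_{t\ge0}$ on $L^2(\pi)$. Its Dirichlet form is $\sE^0$, with domain $\{f\in L^2(\pi):\sE^0(f)<\infty\}$.
\end{fact}

This is the usual description of a gradient diffusion \citep[Chapters 1 and 3]{bakry2014}. For potentials that are not infinitely differentiable, the essential self-adjointness that determines the domain is covered by \citet{bogachev1997}.

\begin{fact}[Bounded Perturbation]\label{fact:dyson}
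Let $A$ generate a strongly continuous semigroup $\{T_t\}_{t\ge0}$, and let $B$ be a bounded operator. Then $A+B$, with the domain of $A$, generates the semigroup $\sum_{k\ge0}T^{(k)}_t$, where $T^{(0)}_t=T_t$ and $T^{(k+1)}_t=\int_0^tT_rBT^{(k)}_{t-r}\ud r$ \citep[\S III.1]{engel2000}.
\end{fact}

\section{Discussion and Conclusion}

We have reduced the exponential convergence of the replica exchange Langevin diffusion to the pointwise inequality \eqref{eq:key}. Two remarks describe the scope of the result.

\vskip4pt
{\noindent\bf Size of the constant:}
The Lyapunov method pays for the oscillation of the potential over a ball whose squared radius grows like $d/\alpha$. This puts a term of order $dL/\alpha$ in the exponent of the bound of \citet{raginsky2017}. No such ball appears here, and the corresponding term in \eqref{eq:kappa} is $d\log(27L^2/\alpha^2)$. We have not optimized the numerical constants.

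\vskip4pt
{\noindent\bf Effect of swapping:}
The gain in \eqref{eq:form} vanishes on symmetric functions, so $\kappa_a$ need not decrease strictly. For $U(x)=\|x\|^2/2$, any coordinate of $x_1+x_2$ is both symmetric and extremal in the Gaussian Poincar\'e inequality, and $\kappa_a=1$ for all $a$. A quantitative gain therefore requires more than Assumption \ref{ass}, for example the mixture structure used by \citet{dong2020}.

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:rev}}\label{sec:pf-rev}

\begin{proof}
The function $\mu$ is integrable by Lemma \ref{lem:key} below. We realize the jumps by proposing swaps at the times of an independent Poisson process of rate $a$ and accepting each with probability $s$. One proposal acts by the Markov operator $Kf=f+s\cdot(f\circ\sigma-f)$. Since $s\mu=\mu\wedge(\mu\circ\sigma)$ is invariant under $\sigma$, for bounded $f$ and $g$ we have
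\begin{equation}\label{eq:swap}
\la g,(I-K)f\ra_\pi=\frac12\int s\cdot(g\circ\sigma-g)(f\circ\sigma-f)\ud\pi.
\end{equation}
Thus $K$ is symmetric and preserves $\pi$. By Jensen's inequality it is a contraction on $L^2(\pi)$.

Apply Fact \ref{fact:dyson} with $T_t=e^{-at}P^0_t$ and $B=aK$. Conditioning on the first proposal shows by induction that $T^{(k)}_tf(x)$ is the contribution to $\EE[f(Z_t)\,|\,Z_0=x]$ of the paths with exactly $k$ proposals in $[0,t]$. Hence $\{Z_t\}_{t\ge0}$ has generator $\sL^a=\sL^0-a(I-K)$, where $\sL^0$ generates $P^0_t$. By Fact \ref{fact:langevin} and \eqref{eq:swap}, this operator is self-adjoint and its Dirichlet form is \eqref{eq:form}.
\end{proof}

\citet{chen2020} define the Dirichlet form by integrating $\frac12\sL^a(f^2)-f\sL^af$ against $\pi$, where $\sL^0=\sum_i(\tau_i\Delta_{x_i}-\la\nabla U(x_i),\nabla_{x_i}\ra)$. That definition also gives \eqref{eq:form}, without Assumption \ref{ass}, by the product rule and the identity $\frac12(v^2-u^2)-u(v-u)=\frac12(v-u)^2$.

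\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf-main}

The proof rests on the precise form of \eqref{eq:key}, which we establish in \S\ref{sec:pf-key}.

\begin{lemma}[Density Comparison]\label{lem:key}
Let $H:\RR^n\to\RR$ be $L$-smooth and $(\alpha,b)$-dissipative. Then $e^{-H}$ is integrable. Let $p$, $q$, and $\varphi$ be the probability densities proportional to $e^{-H}$, $e^{-3L^2\|\cdot\|^2/\alpha}$, and $e^{-\alpha\|\cdot\|^2/9}$, respectively. For all $x,y\in\RR^n$ and $\lambda\in[0,1]$, with $z$ and $w$ as in \eqref{eq:zw},
\[
\lambda\|x-y\|^2\cdot p(x)q(y)\le M\cdot p(z)\varphi(w),\qquad\text{where }\ M=\frac8\alpha\Bigl(\frac{27L^2}{\alpha^2}\Bigr)^{n/2}e^{8bL/\alpha}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Substitute $x_i=\sqrt{\tau_i}\,u_i$. In the new coordinates $\pi$ has density $p\propto e^{-H}$ and $\sE^0(f)=\int\|\nabla f\|^2p$, where $H(u)=\sum_iU(\sqrt{\tau_i}\,u_i)/\tau_i$. Since $\nabla_{u_i}H=\nabla U(\sqrt{\tau_i}\,u_i)/\sqrt{\tau_i}$, the function $H$ is $L$-smooth and $(\alpha,b)$-dissipative with $b=\beta/\tau_1+\beta/\tau_2$. Thus Lemma \ref{lem:key} applies with $n=2d$.

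Let $f\in L^1(p)$ satisfy $\sE^0(f)<\infty$. For almost every pair $(x,y)$ of points in $\RR^n$, the fundamental theorem of calculus gives\footnote{If $f$ is only weakly differentiable, apply \eqref{eq:ftc} to its mollifications. Both sides converge in $L^1_{\rm loc}(\mathrm{d}x\,\mathrm{d}y)$, because the substitution \eqref{eq:zw} preserves volume and is bounded uniformly in $\lambda$.}
\begin{equation}\label{eq:ftc}
|f(x)-f(y)|\le\int_0^1\|x-y\|\cdot\|\nabla f(z)\|\ud\lambda.
\end{equation}
For each $\lambda\in(0,1]$, Lemma \ref{lem:key} and the identity $\mathrm{d}x\ud y=\mathrm{d}z\ud w$ give
\[
\iint\|x-y\|^2\|\nabla f(z)\|^2p(x)q(y)\ud x\ud y
\le\frac M\lambda\iint\|\nabla f(z)\|^2p(z)\varphi(w)\ud z\ud w=\frac M\lambda\cdot\sE^0(f).
\]
The variance of $f$ is at most its mean squared distance from any constant, in particular from $f(y)$. Averaging over $y$ and applying Minkowski's integral inequality to \eqref{eq:ftc}, we obtain
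\[
\Var_p(f)\le\iint\bigl(f(x)-f(y)\bigr)^2p(x)q(y)\ud x\ud y
\le\biggl(\int_0^1\sqrt{M\sE^0(f)/\lambda}\ud\lambda\biggr)^2=4M\cdot\sE^0(f).
\]
Taking $f=\mathrm{d}\nu/\mathrm{d}\pi$ gives $\kappa_0\le4M$. By \eqref{eq:form}, $\sE^a$ is nondecreasing in $a$, so $\kappa_a$ is nonincreasing. This proves \eqref{eq:kappa}.

For \eqref{eq:decay} we may assume that $h=\mathrm{d}\mu_0/\mathrm{d}\pi$ exists and lies in $L^2(\pi)$, since otherwise the right-hand side is infinite. By Lemma \ref{lem:rev}, the semigroup $\{P_t\}_{t\ge0}$ of $\{Z_t\}_{t\ge0}$ is self-adjoint. Hence $\mathrm{d}\mu_t/\mathrm{d}\pi=P_th$ and $\chi^2(\mu_t\,\|\,\pi)=\|P_th\|_\pi^2-1$. By \eqref{eq:energy} and \eqref{eq:poincare},
\[
\frac{\mathrm{d}}{\mathrm{d}t}\chi^2(\mu_t\,\|\,\pi)=-2\sE^a(P_th)\le-\frac2{\kappa_a}\cdot\chi^2(\mu_t\,\|\,\pi),
\]
which integrates to \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}\label{sec:pf-key}

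\begin{proof}
Write $x=y+\ell\theta$, where $\ell=\|x-y\|$ and $\theta$ is a unit vector, and set $\delta=\sqrt{b/L}$. For $r\ge0$, smoothness followed by dissipativity at the point $(r+\delta)\theta$ gives
\[
\la\nabla H(y+r\theta),\theta\ra\ge\bigl\la\nabla H\bigl((r+\delta)\theta\bigr),\theta\bigr\ra-L\delta-L\|y\|\ge\alpha r-m,
\]
where $m=b/\delta+L\delta+L\|y\|=2\sqrt{bL}+L\|y\|$. We integrate over $r\in[(1-\lambda)\ell,\ell]$, an interval of length $\lambda\ell$ whose midpoint is at least $\ell/2$. Using $m\ell\le\alpha\ell^2/4+m^2/\alpha$ and $m^2\le8bL+2L^2\|y\|^2$, we get
\begin{equation}\label{eq:drop}
H(x)-H(z)\ge\lambda\Bigl(\frac{\alpha\ell^2}2-m\ell\Bigr)\ge\frac{\alpha\lambda\ell^2}4-\frac{8bL}\alpha-\frac{2L^2\|y\|^2}\alpha.
\end{equation}
The case $y=0$, $\lambda=1$ shows that $e^{-H}$ is integrable. Exponentiating \eqref{eq:drop} and using $\lambda\ell^2\le8/\alpha\cdot e^{\alpha\lambda\ell^2/8}$, we obtain
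\begin{equation}\label{eq:almost}
\lambda\ell^2\cdot p(x)q(y)\le\frac8\alpha\,e^{8bL/\alpha}\cdot p(z)\,q(0)\cdot\exp\Bigl(-\frac{\alpha\lambda\ell^2}8-\frac{L^2\|y\|^2}\alpha\Bigr).
\end{equation}
We have $L\ge\alpha$, because $\alpha\|u\|^2-b\le\|u\|\cdot(\|\nabla H(0)\|+L\|u\|)$ for all $u$. Since $w=\lambda(x-y)-y$, the Cauchy--Schwarz inequality therefore gives
\[
\|w\|^2\le(\lambda\ell+\|y\|)^2\le9\Bigl(\frac{\lambda^2\ell^2}8+\|y\|^2\Bigr)\le\frac9\alpha\Bigl(\frac{\alpha\lambda\ell^2}8+\frac{L^2\|y\|^2}\alpha\Bigr).
\]
Thus the last factor in \eqref{eq:almost} is at most $e^{-\alpha\|w\|^2/9}=\varphi(w)/\varphi(0)$. Finally, $q(0)/\varphi(0)=(27L^2/\alpha^2)^{n/2}$, which gives the stated value of $M$.
\end{proof}

\end{document}
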